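\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\vN}{\mathsf{n}}
\newcommand{\vF}{\mathsf{f}}
\newcommand{\vM}{\mathsf{m}}
\newcommand{\vR}{\mathsf{r}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\Sserv}{S_{\mathrm{serv}}}
\newcommand{\Suser}{S_{\mathrm{user}}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{Capacity of Quantum Private Information Retrieval with Entangled Servers: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the capacity theorem of Song and Hayashi for quantum private information retrieval (QPIR).
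In this problem, two or more non-communicating servers store the same independent and uniform files, receive classical queries, and return quantum systems of fixed dimensions.
The servers may be entangled with each other in advance, but not with the user.
The theorem states that the capacity is $1$ for every error tolerance below $1$ and all constraints on secrecy and upload cost.
We derive it from two standard facts, both verified here by inspection: either holder of a Bell state can flip either bit of its label, and a density matrix is at most the identity.
The proof uses no algebra of Weyl operators and no entropy inequality.
Combined with an argument of Wilde, it also gives the strong converse for multi-round QPIR.
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR), which goes back to Chor et al.\ \cite{CGKS98}, asks how a user can read one of $\vF$ files replicated on $\vN$ non-communicating servers while hiding from each server which file is read.
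Its capacity is the best ratio of file length to download length for long files.
With classical communication, the capacity is $(1-\vN^{-1})/(1-\vN^{-\vF})$ \cite{SJ17}.
It drops to $1-\vN^{-1}$ when the servers, using shared randomness, must also hide the other files from the user \cite{SJ19}.

For Quantum PIR (QPIR), where entangled servers answer with quantum systems, Song and Hayashi \cite{SH21} proved that the capacity is $1$ for all $\vN,\vF\ge2$.
Their theorem has two strong features.
The rate $1$ is attained with no error, perfect secrecy, and negligible upload.
It cannot be exceeded even if secrecy is abandoned and any fixed error probability below $1$ is tolerated.
The paper \cite{SH21} analyzes its protocol with discrete Weyl operators, and bases the converse on the data-processing inequality for the quantum relative R\'enyi entropy.

Several later papers revisited these arguments.
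The paper \cite{SH21b} gave a qubit version of the protocol.
It isolated the quantum step as the two-sum transmission protocol, and verified this step by the Pauli product rule and a transposition identity.
The paper \cite{SH21c} extended the capacity to colluding servers by the stabilizer formalism, following \cite{SH21} for the upper bound $1$.
The paper \cite{ALYPHJ25} abstracted that construction as the $N$-sum box, and \cite[Lemma~1]{NU26} verified an instance of it by direct expansion and a character sum.
The optimality of the box is justified in \cite{ALYPHJ25} by the Holevo bound.
This bound is not enough for the full theorem, since with Fano's inequality it limits the rate only to $1/(1-\alpha)$ at error probability $\alpha$.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\centering
\caption{Proofs in this paper and in \cite{SH21}}
\label{tab:compare}
\begin{tabular}{|p{6.2em}|p{7.6em}|p{11em}|}
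\hline
 & This paper & Paper \cite{SH21}\\
\hline
Analysis of protocol & Inspection of four vectors & Weyl relations, matrix--vector correspondence, character sum\\
\hline
Converse & $\rho\le\mathsf{I}$ & R\'enyi data processing, concave maximization\\
\hline
Bound on $1-\Perr$ & $d/\vM$ & $(d/\vM)^{s/(1+s)}$, $0<s<1$\\
\hline
Multi-round converse & Strong & Weak\\
\hline
\multicolumn{3}{l}{\footnotesize $\ast$ $\vM$: file size, $d$: downloaded dimension, $\Perr$: error probability.}
\end{tabular}
\end{table}

In this paper, we prove the full theorem without these tools (see Table~\ref{tab:compare}).
First, we treat the shared Bell states as a register whose bits either server can flip.
Each server adds the files named in its query to the register, and every file except the target cancels.
No product of operators or phase has to be computed.
Secondly, we replace the R\'enyi argument by a single trace estimate.
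This removes the one nontrivial theorem that the original proof quotes, and it improves the bound at finite length.
Thirdly, the same estimate applies to multi-round protocols, for which \cite{SH21} treated only vanishing error.

It should be noted that the ingredients are not new.
The protocol is that of Song and Hayashi in the qubit form of \cite{SH21b}, and its queries are those of \cite{CGKS98}.
The action of bit and sign flips on Bell states is the mechanism of superdense coding \cite{BW92}.
The trace estimate is the dimension bound of Nayak \cite[Theorem~2.4]{Nayak99} and of Nayak and Salzman \cite{NS06}.
Its extension to classical feedback is due to Wilde \cite[Lemma~3.1]{Wilde26}; see \cite{DKQSWW23} for an earlier strong converse with feedback.
Our contribution is to reduce the capacity theorem to these facts, which to our knowledge has not been done in the QPIR literature.
We prove each of them where it is used.

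Section~\ref{sec:problem} fixes the model and states the theorem.
The whole proof is contained in Sections~\ref{sec:prelim}, \ref{sec:protocol}, and~\ref{sec:converse}.
Section~\ref{sec:multi} treats several rounds, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notations}
\textit{Logarithms are to base $2$, and quantum systems are finite-dimensional.
The identity operator is $\mathsf{I}$, and $\mathsf{A}\le\mathsf{B}$ means that $\mathsf{B}-\mathsf{A}$ is positive semidefinite.
Bit strings are added bitwise modulo $2$, and $\triangle$ is the symmetric difference of sets.}

\section{QPIR Protocol and Main Theorem}\label{sec:problem}

This section recalls the model and the theorem of \cite{SH21}.

\subsection{Formal definition of QPIR protocol}\label{sec:def}

\subsubsection{Protocol}
Let $\vN,\vF,\vM\ge2$.
Each of $\vN$ non-communicating servers stores the files $W=(W_1,\ldots,W_\vF)$, which are independent and uniform on $\{0,\ldots,\vM-1\}$.
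The servers also hold the parts of a fixed quantum state $\rho_{\mathrm{prev}}$.
The user has a uniform target index $K\in\{1,\ldots,\vF\}$.
From $K$ and private randomness, the user forms classical queries $Q=(Q_1,\ldots,Q_\vN)$, where $Q_t$ lies in a finite set $\mathcal{Q}_t$ and goes to server $t$.
The index and the private randomness are jointly independent of $W$.

Server $t$ applies to its part of $\rho_{\mathrm{prev}}$ a quantum channel chosen according to $(Q_t,W)$, and returns the output system $\cA_t$.
Thus the user receives a state $\rho_{W,Q}$ on a space of dimension
\[
d\coloneqq\prod_{t=1}^{\vN}\dim\cA_t .
\]
The user measures it with a Positive Operator-Valued Measure (POVM) $\{\mathsf{Y}_w\}_{w=0}^{\vM}$ chosen according to $(K,Q)$.
The outcome $M$ is the estimate of $W_K$, and the value $\vM$ stands for failure.

\subsubsection{Security}
Let $\mathfrak{user}$ and $\mathfrak{serv}_t$ be everything that the user and server $t$ hold at the end, and let $W_{K^c}$ be the files other than $W_K$.
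Error, server secrecy, and user secrecy are measured by
\begin{align*}
\Perr&\coloneqq\Pr[M\ne W_K],\\
\Sserv&\coloneqq I(W_{K^c};\mathfrak{user}\mid K),\\
\Suser&\coloneqq\max_t I(K;\mathfrak{serv}_t).
\end{align*}
The only property of the mutual information $I$ that we need is that it vanishes under independence.

\subsubsection{Costs, rate, and capacity}
The upload cost, download cost, and rate are
\[
U\coloneqq\sum_{t=1}^{\vN}\log|\mathcal{Q}_t|,\qquad
D\coloneqq\log d,\qquad
R\coloneqq\frac{\log\vM}{D}.
\]
Fix $\vN$, $\vF$, $\alpha\in[0,1)$, and $\beta,\gamma,\theta\in[0,\infty]$.
Consider sequences of protocols along which $\vM\to\infty$ and $\limsup U/D\le\theta$.
The \emph{exact security-constrained capacity} $C_{\mathrm{exact}}^{\alpha,\beta,\gamma,\theta}$ is the supremum of $\liminf R$ over those sequences in which every protocol satisfies
\begin{align}
\Perr\le\alpha,\qquad \Sserv\le\beta,\qquad \Suser\le\gamma. \label{eq:constraints}
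\end{align}
The \emph{asymptotic security-constrained capacity} $C_{\mathrm{asymp}}^{\alpha,\beta,\gamma,\theta}$ is obtained by replacing each left-hand side in \eqref{eq:constraints} by its $\limsup$.

\subsection{Main Result}

\begin{theo}[Song and Hayashi \cite{SH21}]\label{theo:main}
Let $\vN,\vF\ge2$, and allow the servers any prior entanglement.
For all $\alpha\in[0,1)$ and $\beta,\gamma,\theta\in[0,\infty]$,
\[
C_{\mathrm{exact}}^{\alpha,\beta,\gamma,\theta}=C_{\mathrm{asymp}}^{\alpha,\beta,\gamma,\theta}=1.
\]
\end{theo}

\begin{proof}
We show that
\begin{align}
1\le C_{\mathrm{exact}}^{0,0,0,0}
\le C_{\mathrm{exact}}^{\alpha,\beta,\gamma,\theta}
\le C_{\mathrm{asymp}}^{\alpha,\beta,\gamma,\theta}
\le1. \label{eq:chain}
\end{align}
The two middle inequalities only relax constraints.
Section~\ref{sec:achieve} proves the first inequality, and Section~\ref{sec:converse} proves the last.
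\end{proof}

\section{Construction of Protocol}\label{sec:achieve}

For every $\ell\ge1$, this section gives a rate-one protocol with perfect security for files of $2\ell$ bits, that is, for $\vM=4^\ell$.

\subsection{Preliminaries}\label{sec:prelim}

We label the Bell states, an orthonormal basis for two qubits, by two bits:
\begin{align*}
\ket{\Phi_{00}}&\coloneqq\frac{\ket{00}+\ket{11}}{\sqrt2},&
\ket{\Phi_{01}}&\coloneqq\frac{\ket{00}-\ket{11}}{\sqrt2},\\
\ket{\Phi_{10}}&\coloneqq\frac{\ket{01}+\ket{10}}{\sqrt2},&
\ket{\Phi_{11}}&\coloneqq\frac{\ket{01}-\ket{10}}{\sqrt2}.
\end{align*}
The first bit selects a pair of complementary strings, and the second bit is their relative sign.
Let $\mathsf{X}$ be the one-qubit unitary that exchanges $\ket0$ and $\ket1$, and let $\mathsf{Z}$ be the one that fixes $\ket0$ and negates $\ket1$.

\begin{prop}\label{prop:flip}
Up to a global sign, $\mathsf{X}$ on either qubit of a Bell state flips the first bit of its label, and $\mathsf{Z}$ on either qubit flips the second.
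\end{prop}

\begin{proof}
On either qubit, $\mathsf{X}$ exchanges the pairs $\{00,11\}$ and $\{01,10\}$ and keeps the relative sign.
On either qubit, $\mathsf{Z}$ negates exactly one of the two terms, because complementary strings differ in both positions.
\end{proof}

The tensor products of $\ell$ Bell states form an orthonormal basis $\{\ket{\Phi_v}\}_{v\in\{0,1\}^{2\ell}}$, where $v$ is the concatenation of the labels.
Let each of two servers hold one qubit of every pair.
By Proposition~\ref{prop:flip}, either server can flip any chosen bits of $v$ by itself, without knowing $v$.
We say that a server \emph{adds} $u\in\{0,1\}^{2\ell}$ when it flips the bits at which $u$ is $1$.
This sends $\ket{\Phi_v}$ to $\pm\ket{\Phi_{v+u}}$.

\subsection{Rate-one QPIR protocol}\label{sec:protocol}

\subsubsection{Protocol}
Regard the files as elements of $\{0,1\}^{2\ell}$.
Servers $1$ and $2$ share $\ket{\Phi_{0\cdots0}}$.
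Any further server is idle, so that $|\mathcal{Q}_t|=\dim\cA_t=1$ for $t>2$.
\begin{enumerate}[Step 1.]
\item The user sends a uniformly random subset $Q_1$ of $\{1,\ldots,\vF\}$ to server $1$, and $Q_2\coloneqq Q_1\triangle\{K\}$ to server $2$.
\item Server $t\in\{1,2\}$ adds $W_i$ for every $i\in Q_t$, and returns its $\ell$ qubits.
\item The user measures in the basis $\{\ket{\Phi_v}\}$ and outputs the label.
\end{enumerate}

\subsubsection{Security}
The file $W_K$ is added once, and every other file is added twice or not at all.
Hence
\begin{align}
\rho_{W,Q}=\ket{\Phi_{W_K}}\langle\Phi_{W_K}|, \label{eq:state}
\end{align}
and $\Perr=0$.
Given $K$, everything the user holds is determined by $(Q_1,W_K)$, which is independent of $W_{K^c}$.
Thus $\Sserv=0$.
The only message that server $t\in\{1,2\}$ receives is $Q_t$, which is uniform for every value of $(K,W)$.
Thus $\Suser=0$.

\subsubsection{Upload cost, download cost, and rate}
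We have $U=2\vF$ and $D=2\ell=\log\vM$.
Therefore $R=1$, and $U/D\to0$ as $\ell\to\infty$.
This proves $C_{\mathrm{exact}}^{0,0,0,0}\ge1$.

\subsection{Security against malicious operations}

The paper \cite{SH21} also considers parties who deviate from the protocol.
This is not part of Theorem~\ref{theo:main}, but it needs no further tool.
A server that deviates, still without communicating with the others, receives only $Q_t$ and so learns nothing about $K$.
A user who sends arbitrary subsets $Q_1,Q_2$ to honest servers receives the basis state with label $\sum_{i\in Q_1\triangle Q_2}W_i$.
This label is $W_K$ if $Q_1\triangle Q_2=\{K\}$, and is independent of $W_K$ otherwise.
Hence a user who recovers $W_K$ with certainty learns nothing about the other files.

\section{Converse}\label{sec:converse}

Take any protocol and condition on a value of $(K,Q)$.
This fixes the POVM $\{\mathsf{Y}_w\}$ and leaves $W_K$ uniform.
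The eigenvalues of a state are at most $1$, so $\rho_{W,Q}\le\mathsf{I}$.
Since $\mathsf{Y}_w\ge0$ and $\sum_{w=0}^{\vM}\mathsf{Y}_w=\mathsf{I}$, the conditional probability of success is
\begin{align*}
\mathbb{E}_W\Tr\rho_{W,Q}\mathsf{Y}_{W_K}
\le\mathbb{E}_W\Tr\mathsf{Y}_{W_K}
=\frac1\vM\sum_{w=0}^{\vM-1}\Tr\mathsf{Y}_w
\le\frac d\vM .
\end{align*}
Averaging over $(K,Q)$, we obtain
\begin{align}
1-\Perr\le d/\vM. \label{eq:dim}
\end{align}

Now take a sequence of protocols with $\vM\to\infty$ and $\limsup\Perr\le\alpha<1$.
Eventually $1-\Perr\ge(1-\alpha)/2$, and then \eqref{eq:dim} gives
\[
D\ge\log\vM-\log\frac{2}{1-\alpha}.
\]
The last term is constant, so $\limsup R\le1$.
This completes the proof of Theorem~\ref{theo:main}.

\begin{remark}
The bound \eqref{eq:dim} is attained with perfect secrecy whenever $d=4^\ell\le\vM$ with $\ell\ge1$.
To see this, run the protocol of Section~\ref{sec:protocol} on the values $\min\{W_i,d-1\}$.
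The output is correct exactly when $W_K\le d-1$, which has probability $d/\vM$.
\end{remark}

\section{Capacity of Multi-Round QPIR}\label{sec:multi}

For several rounds, \cite{SH21} obtained the capacity at $\alpha=0$ from the entropy bound of \cite{DQSW19}.
This section shows that \eqref{eq:dim} remains valid, which covers every $\alpha<1$.

\subsection{Formal Definition of Multi-Round QPIR Protocol}

The files, the index $K$, and the first queries $Q^1$ are as in Section~\ref{sec:def}.
The servers keep quantum memories, which start in the joint state $\rho_{\mathrm{prev}}$.
The user keeps a quantum memory $\mathcal{C}$, which is prepared locally according to $(K,Q^1)$.

In round $i\in\{1,\ldots,\vR\}$, the user sends classical queries $Q^i=(Q^i_1,\ldots,Q^i_\vN)$.
Each server applies to its memory a channel chosen according to $W$ and the queries it has seen.
The output consists of its new memory and its answer.
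Let $\cA^i$ be the joint system of the answers in this round.
The user applies to $\cA^i\otimes\mathcal{C}$ an instrument chosen according to $(K,Q^1,\ldots,Q^i)$, that is, a family of completely positive maps indexed by outcomes whose sum preserves the trace.
The instrument updates $\mathcal{C}$, and its outcome is $Q^{i+1}$ if $i<\vR$ and the estimate $M$ if $i=\vR$.

The costs are summed over the rounds, so that $d=\prod_{i=1}^{\vR}\dim\cA^i$.
The security measures and the two capacities are defined as before, and we mark the capacities with a superscript $\vR$.

\begin{theo}\label{theo:multi}
Let $\vN,\vF\ge2$ and $\vR\ge1$, and allow the servers any prior entanglement.
For all $\alpha\in[0,1)$ and $\beta,\gamma,\theta\in[0,\infty]$,
\[
C_{\mathrm{exact}}^{\alpha,\beta,\gamma,\theta,\vR}=C_{\mathrm{asymp}}^{\alpha,\beta,\gamma,\theta,\vR}=1.
\]
\end{theo}

\begin{proof}
We again use the chain \eqref{eq:chain}.
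For the lower bound, run the protocol of Section~\ref{sec:protocol} and leave the later rounds empty.
The upper bound follows from \eqref{eq:dim} as in Section~\ref{sec:converse}, and the next subsection proves \eqref{eq:dim} for $\vR$ rounds.
\end{proof}

\subsection{Strong converse bound of multi-round QPIR capacity}

We follow the argument of \cite[Lemma~3.1]{Wilde26}.
Condition on a value of $(K,Q^1)$, and let $q$ range over all lists of later queries $(Q^2,\ldots,Q^\vR)$.

First, run the servers alone on a list $q$ given in advance, and discard their final memories.
Since they apply only channels, they produce a normalized state $\rho_{W,q}$ on $\cA^1\otimes\cdots\otimes\cA^\vR$.
Next, run the user alone on systems $\cA^1,\ldots,\cA^\vR$ given in advance, applying the instruments in order.
This is a single measurement with outcomes $(q,w)$, where $w$ is the estimate.
Its POVM $\{\mathsf{Y}_{q,w}\}$ does not depend on $W$.

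In the actual protocol, the probability of $(q,w)$ given $W$ is found by applying alternately the maps of the servers and of the user specified by $(W,q,w)$, and taking the trace.
The user's map in round $i$ acts on $\cA^i\otimes\mathcal{C}$, which no later map of the servers touches.
We may therefore apply all the maps of the servers first, so this probability equals $\Tr\rho_{W,q}\mathsf{Y}_{q,w}$.
Since $\rho_{W,q}\le\mathsf{I}$, the conditional probability of success is
\[
\mathbb{E}_W\sum_q\Tr\rho_{W,q}\mathsf{Y}_{q,W_K}
\le\frac1\vM\sum_q\sum_{w=0}^{\vM-1}\Tr\mathsf{Y}_{q,w}
\le\frac d\vM .
\]
Averaging over $(K,Q^1)$ gives \eqref{eq:dim}.

\section{Conclusion}\label{sec:conclusion}

We have reproved that QPIR with two or more entangled servers has capacity $1$ for every error tolerance below $1$ and all secrecy and upload constraints.
Correctness and server secrecy are both read off from the cancellation \eqref{eq:state}.
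The strong converse, for one round or several, comes from $\rho\le\mathsf{I}$.

The converse ignores secrecy and counts only the downloaded dimension.
It therefore gives no upper bound below $1$.
Settings with a smaller capacity, such as symmetric QPIR in which a majority of the servers collude \cite{SH21c}, still need an argument that uses the secrecy conditions.

\end{document}
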